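\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{The Lempel--Ziv complexity of differentiable functions\\ of several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A $C^d$ function of $d\ge2$ variables is sampled at $n^d$ grid points, rounded with a step proportional to $1/n$, and read row by row. For a randomly placed grid and an unlimited window, the Lempel--Ziv 77 (LZ77) parsing of this string has $O(n^{d-1+2/(d+1)})$ phrases on average. A lower bound of the same order is proved for an open and dense set of functions. The pre-factors of both bounds are integrals of a power of the Wronskian of the partial derivatives.

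For these functions, Run Length Encoding needs order $n^d$ runs, while a step function on $O(n^{(d+1)/2})$ convex cells is known to reach the same $L_1$ accuracy. Hence the agreement between step functions, run lengths and LZ77 that Ruijgrok hypothesized on an interval does not extend to these three measures in any higher dimension.

For two variables the order is found for every window size. In that case the lower bound holds for every placement of the grid, unless the Wronskian vanishes identically. The results are applied to cream diffusing in a square cup of coffee.
\end{abstract}

\section{Introduction}

A common way to measure the complexity of a picture is to compress it. This is how Aaronson, Carroll and Ouellette \cite{ACO} follow the mixing of cream and coffee in a two-dimensional automaton. For a differentiable function on an interval, Ruijgrok \cite{Rui} proposed an analytic measure, the V-complexity
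\[
 V(f)=\frac14\Big(\int|f'(x)|^{1/2}\dd x\Big)^2 .
\]
It is the pre-factor in the number $V(f)/\varepsilon$ of steps needed to approximate $f$ with $L_1$ error $\varepsilon$. That paper hypothesizes that V-complexity is close to the complexity measured by Run Length Encoding (RLE), and that RLE is equivalent to the LZ77 algorithm \cite{ZL} on fine grids. Its argument for the second claim uses a window of fixed size. It also suggests a generalization to several variables. The goal of the present paper is to find out how far the proposed equivalence can be extended.

Some choices have to be made. The domain is the cube $[0,1]^d$. As in \cite{Rui}, domain and range get regular grids of widths $\Delta x=1/n$ and $\Delta y=r/n$. The rounded values are read row by row, as in an image file. The size of an LZ77 encoding is its number of phrases, so the later conversion of phrases to bits is left aside.

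The main result is formulated in section \ref{main}. For a randomly placed grid and an unlimited window, the expected number of phrases is at most, asymptotically, a constant times
\begin{equation}\label{law}
 \Lambda(f)\,\Delta x^{-(d-1)}\,\Delta y^{-2/(d+1)},\qquad
 \Lambda(f)=\int_{[0,1]^d}|J(x)|^{\frac{2}{d(d+1)}}\dd x .
\end{equation}
Here $J$ is the Wronskian of $\partial_1f,\dots,\partial_df$ along a row. There is a lower bound of the same form, with the integral taken over any region where a transversality condition and an injectivity condition hold. Such a region exists for an open and dense set of $C^d$ functions.

The idea behind the exponent is as follows. A string of $L$ consecutive symbols typically determines the $j$-th derivative of $f$ along the row up to an error $n^{j-1}L^{-j-1}$. The product of these errors over $0\le j<d$ equals the volume $n^{-d}$ of a pixel when $L=n^{(d-1)/(d+1)}$. Much shorter strings should therefore recur, and much longer ones should not. The main work lies in the second statement, which requires that the sample points do not cluster in certain very thin, curved regions.

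Examples are given in section \ref{examples}. Section \ref{compare} shows that convex step functions, LZ77 and RLE generically have three different orders of growth for every $d\ge2$. It also shows that, already on an interval, the ratio of RLE-complexity to V-complexity is unbounded. For $d=2$ it determines the effect of the window: when $J\not\equiv0$, LZ77 has the order of RLE precisely as long as the window holds a bounded number of rows. Section \ref{cup} returns to the coffee cup, and section \ref{concl} concludes.

Several ingredients come from earlier work. The link between LZ77 and the number of distinct substrings is due to Raskhodnikova, Ron, Rubinfeld and Smith \cite{RRRS}. The halving of blocks in the upper bound is the block tree idea, as in \cite{KNP}, and the lower bound uses the phrase ends as a string attractor \cite{KP}. Counts of order $L^3$ for digital line segments \cite{Mig} and of order $L^{d(d+1)/2}$ for codings of polynomial sequences \cite{AM} are classical. Those results concern exact lines and polynomials, and do not say which patterns a given smooth function produces on a finite grid. The arguments for $d=2$ borrow from the theory of lattice points near curves \cite{Hux}. The rate for convex cells is Davydov's \cite{Dav}; see \cite{DKS} for its history. No earlier determination of the order in (\ref{law}) is known to the author.

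\section{Compression of the digitized function}\label{main}

Let $d\ge2$ and $f\in C^d([0,1]^d)$, and fix $r>0$. A \emph{placement} of the grid is a pair $(\xi,\theta)\in[0,1)^d\times[0,1)$. The \emph{sample points} are $x=(k+\xi)/n$ with $k\in\{0,\dots,n-1\}^d$. The symbol at $x$ is
\[
 a=\lfloor f(x)/\Delta y+\theta\rfloor .
\]
It encodes the value $(a+\frac12-\theta)\Delta y$ on the pixel $k/n+[0,1/n)^d$. The $L_1$ distance between $f$ and this step function is denoted by $\varepsilon$. The discretization in \cite{Rui} is the placement with all entries equal to $\frac12$. Probabilities and expectations refer to a uniformly random placement.

A \emph{row} consists of the $n$ sample points with given $k_2,\dots,k_d$, ordered by $k_1$. The rows are concatenated in lexicographic order to a string of length $n^d$.

LZ77 with window $M$ cuts this string into phrases from left to right. Each phrase consists of the longest prefix of the unread part that also starts at one of the preceding $M$ positions, followed by one more symbol if there is one. The two occurrences may overlap. The number of phrases is $z_M$, and $z=z_\infty$.

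The local shape of a row is described by
\[
 \Gamma=(\Gamma_0,\dots,\Gamma_{d-1})=(f,\partial_1f,\dots,\partial_1^{d-1}f),\qquad J=\det\Gamma' .
\]
Put
\[
 D=\frac{d(d+1)}2,\qquad \beta=d-1+\frac2{d+1},\qquad \Lambda(f,U)=\int_U|J|^{1/D}\dd x .
\]
An interior point $x$ is called \emph{regular} if $J(x)\ne0$ and the following holds for every vector $v\neq0$ and every $1\le m\le d-1$:
\begin{equation}\label{reg}
 \parbox{0.8\textwidth}{if the directional derivatives $\partial_v\Gamma_0,\dots,\partial_v\Gamma_{m-1}$ all vanish at $x$, then their gradients at $x$ are linearly independent.}
\end{equation}
For $d=2$, condition (\ref{reg}) follows from $J(x)\ne0$. Indeed, $\partial_vf(x)=0$ then forces $\partial_1\partial_vf(x)\neq0$.

\begin{theorem}\label{thm1}
Let $d\ge2$, $f\in C^d([0,1]^d)$ and $r>0$.
\begin{itemize}
\item[(a)] For an unlimited window,
\[
 \limsup_{n\to\infty}\,n^{-\beta}\,\E z\le 22\,r^{-2/(d+1)}\Lambda(f).
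\]
\item[(b)] For every $0<\delta<1$ there is a $c>0$, depending only on $d$ and $\delta$, with the following property. Let $U$ be an open set of regular points on which $\Gamma$ is injective. Then for all large $n$, with probability at least $1-\delta$,
\[
 z_M\ge c\,r^{-2/(d+1)}\Lambda(f,U)\,n^{\beta}\qquad\text{for all }1\le M\le\infty .
\]
\item[(c)] The functions that have a regular point form an open and dense subset of $C^d([0,1]^d)$. Every regular point has a neighbourhood $U$ as in (b). Hence $\E z\asymp n^\beta$ for all these functions.
\end{itemize}
\end{theorem}

Appendix A contains the proof.

Suppose that almost every point is regular and that $\Gamma$ is injective on the regular points. Then parts (a) and (b) determine $\E z$, for large $n$, up to a factor that depends only on $d$. In this sense $\Lambda(f)$ does for LZ77 what $V(f)$ does for step functions. For $d=1$ its defining formula gives the total variation.

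The proof of (b) uses a single property of LZ77: every substring has an occurrence that contains the last position of a phrase. A set of positions with this property is called a string attractor. Kempa and Prezza \cite{KP} showed that a grammar, a macro scheme or a run-length Burrows--Wheeler transform of size $g$ yields an attractor of size $O(g)$. So the lower bound holds for these compressors too.

\section{Examples}\label{examples}

\begin{itemize}
\item[(a)] {\bf Exponential sums.} Let $y_1=x_1$ and $y_i=ix_1+x_i$ for $2\le i\le d$, and take $f=\sum_{i=1}^d e^{y_i}$. Then $\Gamma_j=\sum_i i^je^{y_i}$. Since a Vandermonde matrix is invertible, $\Gamma$ is injective and $J$ has no zeros.

Let $v\neq0$ have components $w_i$ in the coordinates $y$. Then $\partial_v\Gamma_j=\sum_i i^jw_ie^{y_i}$, and its gradient in these coordinates is $(i^jw_ie^{y_i})_i$. If the first $m$ of these sums vanish, then at least $m+1$ of the $w_i$ are nonzero, again by Vandermonde. The $m$ gradients are then independent. So every interior point is regular. The argument also works for complex $v$.

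\item[(b)] {\bf A picture and its transpose.} For $d=2$,
\[
 J=\partial_1f\,\partial_1\partial_2f-\partial_2f\,\partial_1^2f .
\]
If $f=x_1^2+x_2$, then $J=-2$. Theorem \ref{thm2} below gives $z\asymp n^{5/3}$ for every placement. The transpose $f=x_1+x_2^2$ has $J=0$. For $r=1$, each of its rows after the first is a part of the previous row followed by at most two symbols, so $z\le4n$. A nondegeneracy condition is therefore necessary.

\item[(c)] {\bf Periodic rows.} Let $f=x_2+\sin(2\pi px_1)$, with $p$ a positive integer. Almost every point is regular. If $p$ divides $n$, then everything in a row after the first period is a single copy. The proof of part (a), applied to the strip $x_1<1/p$, gives the upper bound with $\Lambda(f)/p$ in place of $\Lambda(f)$ for these $n$. So injectivity cannot be omitted from part (b).
\end{itemize}

\section{Step functions, run lengths and LZ77}\label{compare}

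\subsection{Comparison with RLE}

Let $N_{RLE}$ be the number of runs in the string. Step functions in several variables need a family of admissible cells. Two natural replacements for intervals are convex sets and boxes parallel to the axes.

\begin{corollary}\label{cor}
Let $d\ge2$, let $f\in C^d([0,1]^d)$ have a regular point, and fix $r>0$. The descriptions of $f$ with $L_1$ error of order $\varepsilon\to0$ have the following sizes.
\begin{center}
\begin{tabular}{llc}
Description & Size & $d=2$\\ \hline
best step function on convex cells & $O(\varepsilon^{-(d+1)/2})$ & $O(\varepsilon^{-3/2})$\\
LZ77, unlimited window, on average & $\asymp\varepsilon^{-\beta}$ & $\varepsilon^{-5/3}$\\
RLE & $\asymp\varepsilon^{-d}$ & $\varepsilon^{-2}$\\
best step function on boxes & $\asymp\varepsilon^{-d}$ & $\varepsilon^{-2}$
\end{tabular}
\end{center}
The exponents satisfy $(d+1)/2<\beta<d$.
\end{corollary}

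\begin{proof}
Davydov \cite{Dav} proved that a function in the Sobolev space $W^2_1$ on a cube has approximations with $L_1$ error $O(N^{-2/(d+1)})$ that are constant on the cells of a partition into at most $N$ convex sets. This gives the first line.

If some $\partial_if$ vanishes on an open set, then so does $J$. Hence there is a cube $Q$ on which all $|\partial_if|$ are bounded below. On a box $R\subset Q$, integration along the longest side shows that every constant has error at least $c|R|^{1+1/d}$. By convexity, $N$ boxes give an error of at least $cN^{-1/d}$. The uniform grid attains this order. This proves the last line, and shows that $\varepsilon\asymp1/n$ for the digitized function. The second line now follows from Theorem \ref{thm1}. Runs inside $Q$ have bounded length, which gives the third line.

Finally, $\beta-\frac{d+1}2=\frac{(d-1)^2}{2(d+1)}$ and $d-\beta=\frac{d-1}{d+1}$.
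\end{proof}

On an interval the exponents of RLE and of step functions coincide, but their pre-factors are not comparable. Following \cite{Rui}, let $C(f)=\inf_{r>0}\lim_{n\to\infty}N_{RLE}\,\varepsilon$ for the midpoint placement. The next statement holds whether the limit is read as a lower or as an upper limit.

\begin{proposition}\label{prop}
Let $f\in C^1([0,1])$, and let $f'$ have finitely many zeros. Put $T=\int_0^1|f'|$ and $W=\int_0^1\min(|f'|,T)$. Then $W/8\le C(f)\le W$. In particular, $C(x^\alpha)/V(x^\alpha)\ge(\frac18-o(1))\log\alpha$ as $\alpha\to\infty$.
\end{proposition}

\begin{proof}
Let $I$ be an interval on which $0<s\le|f'|\le S$. It meets at most $n|I|\min(1,S/r)+O(1)$ runs, and each run has at most $2\max(1,r/s)$ samples in $I$. A step of length $l$ inside $I$ has error at least $sl^2/4$. So $N_I$ steps have error at least $s|I|^2/(4N_I)$. Put
\[
 A=\int_0^1\min(1,|f'|/r),\qquad B=\int_0^1\max(|f'|,r).
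\]
Summing over finer and finer partitions gives
\[
 A/2-o(1)\le N_{RLE}/n\le A+o(1),\qquad n\varepsilon\ge B/4-o(1).
\]
Since $B\ge\max(T,r)$, it follows that $AB\ge W$. This is the lower bound. Sampling and rounding together give $n\varepsilon\le(T+r)/2$, and the choice $r=T$ yields the upper bound.

For $x^\alpha$ with $\alpha>1$, one has $T=1$ and $W\ge1-\alpha^{-1/(\alpha-1)}\sim(\log\alpha)/\alpha$, whereas $V=\alpha/(\alpha+1)^2$.
\end{proof}

\subsection{The size of the window}

Programs such as GZIP use a finite window. For two variables its effect can be determined up to constants, and the lower bound no longer needs a random grid. Define
\[
 \Phi(n,M)=n^{5/3}+n^2\min(1,n/M).
\]

\begin{theorem}\label{thm2}
Let $f\in C^2([0,1]^2)$ and $r>0$. There are constants $c,C>0$, depending on $f$ and $r$, such that the following holds for all large $n$ and all $1\le M\le\infty$.
\begin{itemize}
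\item[(a)] If $J\not\equiv0$, then $z_M\ge c\,\Phi(n,M)$ for every placement.
\item[(b)] Always $\E z_M\le C\,\Phi(n,M)$. If $J$ has no zeros in the closed square, then $z_M\le C\,\Phi(n,M)$ for every placement.
\end{itemize}
\end{theorem}

The proof is in Appendix B.

For $J\not\equiv0$, the expected number of phrases thus has the order of $N_{RLE}$ exactly when $M=O(n)$. The fixed-window claim of \cite{Rui} survives, in order of magnitude, up to that size and no further. A window of $m$ rows gains a factor of order $m$ until $m$ reaches $n^{1/3}$. Beyond that point, more memory gains only a bounded factor.

\section{Cream in a square cup}\label{cup}

The cup in \cite{Rui} starts with two flat layers. Its density depends on one coordinate only, so $J\equiv0$. Consider instead a square cup in which the cream initially fills one quarter. With Neumann boundary conditions, the solution of the diffusion equation is $F=g(x_1,t)\,g(x_2,t)$, where
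\[
 g(x,t)=\frac12+\frac2\pi\sum_{k\ge0}\frac{(-1)^k}{2k+1}\,e^{-(2k+1)^2\pi^2t}\cos\big((2k+1)\pi x\big).
\]
Suppressing $t$, the Wronskian is
\[
 J=-g(x_2)\,g'(x_2)\,g(x_1)^2\,(\log g)''(x_1).
\]
For $t>0$ the function $g$ is positive and not constant, and $g'(0)=0$. Hence $J\not\equiv0$, and Corollary \ref{cor} and Theorem \ref{thm2} apply at every positive time.

Normalizing the complexity curves does not remove the difference between the compressors. Fix $r$ and let $t$ be large. Then
\[
 g=\tfrac12+\tfrac2\pi e^{-\pi^2t}\cos\pi x+O(e^{-9\pi^2t})\quad\text{in }C^2 .
\]
So $|J|\le Ce^{-2\pi^2t}$ everywhere, and $|J|\ge ce^{-2\pi^2t}$ on $U=(\frac18,\frac38)^2$. On $U$ the map $\Gamma$ is injective: the quotient $\Gamma_1/\Gamma_0=(\log g)'(x_1)$ determines $x_1$, and then $\Gamma_0$ determines $x_2$. By Theorem \ref{thm1}, the lower and upper limits of $n^{-5/3}\,\E z$ are both of order $e^{-2\pi^2t/3}$.

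For RLE, two numbers at distance $s$ are rounded differently with probability $\min(1,s/\Delta y)$. This gives
\[
 \lim_{n\to\infty}n^{-2}\,\E N_{RLE}=\int\min(1,|\partial_1F|/r)\dd x\asymp e^{-\pi^2t}.
\]
The two compressors therefore report different exponential rates for the same approach to equilibrium.

\section{Conclusion}\label{concl}

Step functions and RLE exploit the fact that neighbouring values are close. LZ77 can also exploit the fact that different rows resemble each other. For a generic function of $d\ge2$ variables, on a random grid and with an unlimited window, this saves a factor of order $n^{(d-1)/(d+1)}$ over RLE. No compressor that yields a string attractor of comparable size saves more. Convex cells do better by a further power of $n$. So a V-complexity in several variables, based on boxes or on convex cells, cannot have the same order as this LZ77 complexity.

Two questions remain. For $d\ge3$ the lower bound has been proved only for most placements and under condition (\ref{reg}), and it is not known whether these restrictions are needed. It is also not known whether $n^{-\beta}\,\E z$ converges for generic $f$.

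\section*{Appendix A}

Replacing $f$ by $f/r$ multiplies $\Lambda$ by $r^{-2/(d+1)}$. So $r=1$ is assumed in both appendices, and the symbol at $x$ is $\lfloor u(x)\rfloor$ with $u=nf+\theta$. Unspecified constants may depend on $f$ and on parameters that are fixed before $n\to\infty$, but not on $n$ or on the placement. The last position of a phrase is called a \emph{phrase end}.

\begin{lemma}\label{parse}
\begin{itemize}
\item[(i)] Suppose that a string is cut into $t$ pieces, each of which is a single symbol or also starts at one of the preceding $M$ positions. Then $z_M\le t$.
\item[(ii)] If an occurrence of a word contains no phrase end, then the word also starts at one of the preceding $M$ positions. In particular, the leftmost occurrence contains a phrase end.
\end{itemize}
\end{lemma}

\begin{proof}
A phrase that starts in a piece covers the rest of that piece, so no two phrases start in the same piece. An occurrence without a phrase end lies in the copied part of one phrase.
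\end{proof}

Let $\be=(1/n,0,\dots,0)$. The \emph{word} of length $L$ at $x$ consists of the symbols at $x+i\be$, $0\le i<L$, where these points are required to lie in the cube. Put
\[
 \ell=n^{-2/(d+1)},\qquad L_0=n\ell,\qquad \sigma_j(L)=n^{j-1}L^{-j-1}.
\]
Then $n^d/L_0=n^\beta$ and $L_0^{d+1}=n^{d-1}$, and
\begin{equation}\label{sigma}
 \sigma_j(L)=\ell^{\,d-j}(L_0/L)^{j+1},\qquad \prod_{j=0}^{d-1}\sigma_j(L)=n^{-d}(L_0/L)^D .
\end{equation}
The words at $x$ and $y$ are compared by means of
\[
 G(t)=u(y+t\be)-u(x+t\be),\qquad 0\le t\le L-1 .
\]
Let $\omega$ be the maximum of $|\partial_1^df(y+t\be)-\partial_1^df(x+t\be)|$ over these $t$. Then
\begin{equation}\label{G}
 G^{(j)}(0)=\frac{\Gamma_j(y)-\Gamma_j(x)}{\sigma_j(L)\,L^{j+1}}\quad(j<d),\qquad
 |G^{(d)}|\le\frac{\omega\,(L/L_0)^{d+1}}{L^{d+1}} .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm1}(a)]
Fix $\eta>0$. Divide $[0,1)^d$ into congruent half-open cubes $Q$, so small that $\partial_1^df$ oscillates by at most $\eta^{(d+1)/D}$ on each. Put $J_Q=\eta+\sup_Q|J|$. Let $L_Q$ be the largest power of two not exceeding $J_Q^{-1/D}L_0$.

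A \emph{stretch} consists of $L$ consecutive sample points of a row inside $Q$, where $L\le L_Q$ is a power of two. Tile $\mathbb R^d$ by boxes with sides $\sigma_0(L),\dots,\sigma_{d-1}(L)$. The \emph{type} of a stretch with first point $x$ is the box that contains $\Gamma(x)$. A stretch is \emph{old} if an earlier stretch of the same length in $Q$ has the same type, and \emph{new} otherwise. These notions do not depend on $\theta$.

For two stretches of the same length and type, (\ref{G}) and Taylor's formula give $|G|\le e/L$. At each position their symbols therefore differ with probability at most $e/L$ over $\theta$. Cutting around the mismatches divides an old stretch into pieces as in Lemma \ref{parse}(i). The expected number of these pieces is at most $1+2e$.

The number of new stretches of length $L$ is at most the number $T(L)$ of boxes that meet $\Gamma(\overline Q)$. This set is compact and has volume at most $J_Q|Q|$. Fix $0<\gamma<1$. For $\gamma L_0\le L\le L_Q$ all sides of the boxes tend to zero, so
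\[
 T(L)\le(J_Q|Q|+o(1))\,n^d(L/L_0)^D .
\]
For $L<\gamma L_0$, use $\sigma_0(L),\sigma_1(L)\le1$, and use $\max(1,1/\sigma_j(L))\le1/\sigma_j(L_0)$ for $j\ge2$. This gives
\[
 T(L)\le C\prod_j\max(1,1/\sigma_j(L))\le Cn^d(L/L_0)^3 ,
\]
with $C$ independent of $\gamma$. Sum over the powers of two, use $D\ge3$, and let $\gamma\to0$. The result is
\begin{equation}\label{types}
 \sum_{L\le L_Q}\frac{T(L)}L\le\Big(\frac43+o(1)\Big)|Q|\,J_Q^{1/D}\,n^\beta .
\end{equation}

Choose $\tau$ uniformly from $\{0,\dots,L_Q-1\}$, independently of the placement. Call a stretch of length $L$ a \emph{block} if its first point has $k_1\equiv\tau\pmod L$. Divide the part of each row inside $Q$ into maximal blocks. Their number is at most
\[
 (1+o(1))|Q|\,n^d/L_Q+O(n^{d-1}\log n)\le(2+o(1))|Q|\,J_Q^{1/D}\,n^\beta .
\]
Now halve new blocks repeatedly, until every block is old or has length one. A given stretch of length $L$ is a block with probability $1/L$. So the expected number of halvings is bounded by (\ref{types}), and each halving adds one block. By Lemma \ref{parse}(i),
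\[
 \limsup_{n\to\infty}n^{-\beta}\,\E z\le\frac{10}3(1+2e)\sum_Q|Q|\,J_Q^{1/D}.
\]
The constant is less than $22$. Let the size of the cubes and $\eta$ tend to zero.
\end{proof}

The lower bound rests on three lemmas. The first shows that a word determines $\Gamma$ accurately if the function passes close to the rounding thresholds often enough. Let $L=2d\lambda$ with $\lambda$ a positive integer, and put
\[
 I_s=\{2s\lambda,\dots,(2s+1)\lambda-1\},\qquad 0\le s<d .
\]
Call $x$ \emph{$K$-pinned} if every $I_s$ contains indices $i,i'$ for which the fractional parts satisfy
\[
 \{u(x+i\be)\}<K/L,\qquad \{u(x+i'\be)\}>1-K/L .
\]

\begin{lemma}\label{pin}
Let $x$ be $K$-pinned, and let $y$ have the same word of length $L$. Then, with $C_d$ depending only on $d$,
\[
 |\Gamma_j(y)-\Gamma_j(x)|\le C_d\big(K+\omega(L/L_0)^{d+1}\big)\,\sigma_j(L),\qquad 0\le j<d .
\]
\end{lemma}

\begin{proof}
Equality of the symbols gives $G(i)>-K/L$ and $G(i')<K/L$. By continuity, $|G(t_s)|\le K/L$ for some real $t_s$ between $i$ and $i'$. Let $P$ be the Taylor polynomial of $G$ at $0$ of degree $d-1$. By (\ref{G}),
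\[
 |P(t_s)|\le\big(K+\omega(L/L_0)^{d+1}\big)/L .
\]
The $d$ points $t_s/L$ lie in $[0,1]$ and are at least $1/(2d)$ apart. Lagrange interpolation bounds the coefficients $L^jG^{(j)}(0)/j!$ of $P(Lt)$ by a constant, depending only on $d$, times the right-hand side. Now apply (\ref{G}).
\end{proof}

In the next two lemmas, $x^*$ is a regular point and $Q$ is a closed cube centred at $x^*$. Its concentric dilates are $2Q$ and $3Q$. The length $L$ is a multiple of $2d$ with $L/L_0\to A$, for a fixed $A>0$.

\begin{lemma}\label{most}
Fix $K\ge1$, and let $Q$ be small enough. For large $n$, if $(x,\theta)$ is uniform in $Q\times[0,1)$, then $x$ is $K$-pinned with probability at least $1-5d^2/K$.
\end{lemma}

\begin{proof}
Fix $s$ and an arc of length $b=K/L$ in $\mathbb R/\mathbb Z$. Let $X$ count the $i\in I_s$ for which $u(x+i\be)$ lies in this arc. Then $\E X=\lambda b=K/(2d)$.

Given $x$, the probability that two indices $i\ne i'$ are both counted is $\phi((i-i')h(x))$. Here $\phi\ge0$ has period $1$ and mean $b^2$, and $h(x)$ is the average of $\partial_1f$ on the segment from $x+i\be$ to $x+i'\be$. As $n\to\infty$, $h$ tends to $\partial_1f$ in $C^1(Q)$, uniformly in $i$ and $i'$.

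Since $J(x^*)\neq0$, some derivative $\partial_l\partial_1f(x^*)$ is nonzero. Given $\eta>0$, take $Q$ so small that, for large $n$, $\partial_lh$ has no zeros on $Q$ and $\max_Q|\partial_lh|\le(1+\eta)\min_Q|\partial_lh|$. Substitute $(i-i')h$ for $x_l$ on each line in direction $l$, and count the periods of $\phi$. This shows that the mean of $\phi((i-i')h)$ over $Q$ is at most
\[
 b^2\big(1+\eta+C/|i-i'|\big).
\]
Summation over the pairs gives $\operatorname{Var}X\le\E X+(\eta+o(1))(\E X)^2$. By Chebyshev's inequality, $X=0$ has probability at most $2d/K+\eta+o(1)$. Apply this to the $d$ values of $s$ and the two arcs in the definition, with $\eta=1/(4K)$.
\end{proof}

\begin{lemma}\label{few}
Fix $B>0$ and put $b_j=B\sigma_j(L)$. For $v\in\mathbb R^d$, let
\[
 E_v=\{x\in Q:\ x+v\in Q,\ |\Gamma_j(x+v)-\Gamma_j(x)|\le b_j\text{ for }0\le j<d\}.
\]
If $Q$ is small enough, then
\[
 \limsup_{n\to\infty}\sum_{v\in n^{-1}\mathbb Z^d\setminus\{0\}}|E_v|\le\frac{4\cdot12^d\,B^d}{A^D\,|J(x^*)|}\,|Q| .
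\]
\end{lemma}

\begin{proof}
\emph{Coordinates.} Put
\[
 H_v(x)=\frac{\Gamma(x+v)-\Gamma(x)}{|v|}=\int_0^1\Gamma'(x+tv)\frac v{|v|}\dd t ,
\]
with components $H_{v,0},\dots,H_{v,d-1}$. As $v\to0$, the difference $H_v-\partial_{v/|v|}\Gamma$ tends to zero uniformly near $x^*$. For the components $j\le d-2$ it does so in $C^1$.

For a unit vector $\nu$, let $m=m(\nu)$ be the first index with $\partial_\nu\Gamma_m(x^*)\ne0$. It exists because $J(x^*)\ne0$. By (\ref{reg}), the functions $\partial_\nu\Gamma_0,\dots,\partial_\nu\Gamma_{m-1}$ can be completed to a coordinate system at $x^*$ by $d-m$ of the variables $x_l$. Let $\Psi_v$ consist of $H_{v,0},\dots,H_{v,m-1}$ and the same variables.

For small $v$ with direction near $\nu$, the derivative of $\Psi_v$ near $x^*$ is close to a fixed invertible matrix. Hence there are a ball around $x^*$, an open neighbourhood $O_\nu$ of $\nu$ in the sphere, and a $c_\nu>0$, such that the following holds on the ball for all small $v$ with direction in $O_\nu$:
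\begin{itemize}
\item[(i)] the maps $\Psi_v$ are uniformly bi-Lipschitz, and any two values of their Jacobians are within a factor $2$ of each other;
\item[(ii)] $c_\nu\le|H_{v,m}|\le2c_\nu$.
\end{itemize}

Let $w(x)$ be a continuous unit vector field near $x^*$ that is orthogonal to $\nabla\Gamma_0,\dots,\nabla\Gamma_{d-2}$, and write $w=w(x^*)$. Then $m(\pm w)=d-1$. Cover the sphere by finitely many $O_\nu$, including $O_w$ and $O_{-w}$. Take $Q$ so small that $3Q$ lies in all the corresponding balls, that $\pm w(Q)\subset O_{\pm w}$, and that $\Gamma$ is bi-Lipschitz on $3Q$ with $|J|\ge|J(x^*)|/2$ there.

By (\ref{sigma}), $b_j\asymp\ell^{\,d-j}$, and $b_0\le\dots\le b_{d-1}$ for large $n$. In particular, $E_v$ is empty unless $|v|\le C\ell$. Fix $\gamma>0$.

\emph{Short vectors.} Let $v$ have its direction in $O_\nu$. By (i), $|E_v|\le C\prod_{j<m}(b_j/|v|)$. If $E_v$ is not empty, then (ii) gives $b_j/|v|\ge c_\nu$ for all $j\ge m$. So in every case
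\[
 |E_v|\le C\,|v|^{1-d}\prod_{j\le d-2}b_j .
\]
The sum of $|v|^{1-d}$ over the lattice vectors with $0<|v|\le\gamma\ell$ is $O(\gamma\ell n^d)$. By (\ref{sigma}), these vectors contribute at most $C\gamma$, with $C$ independent of $\gamma$.

\emph{Long vectors.} Let $\gamma\ell<|v|\le C\ell$ and $x\in E_v$. Then $|H_{v,j}(x)|\le b_j/|v|=O(\ell)$ for $j\le d-2$. So $v/|v|$ is within $o(1)$ of $w(x)$ or of $-w(x)$, say of $w(x)$. Let $v'\in v+[0,1/n)^d$. Since $n|v|\to\infty$, both $v$ and $v'$ have their direction in $O_w$ for large $n$. Moreover $|v'|/|v|\to1$ and $\Psi_{v'}-\Psi_v\to0$, uniformly.

By (i), the set $\Psi_{v'}(2Q)$ contains a ball of fixed radius around each point of $\Psi_{v'}(Q)$. It therefore contains $\Psi_v(Q)$. The map $x\mapsto x'=\Psi_{v'}^{-1}(\Psi_v(x))$ is an injection of $Q$ into $2Q$, with Jacobian at least $1/2$. By its definition and by (ii),
\[
 H_{v',j}(x')=H_{v,j}(x)\quad(j\le d-2),\qquad |H_{v',d-1}(x')|\le2|H_{v,d-1}(x)| .
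\]
For large $n$ it thus maps $E_v$ into
\[
 E'_{v'}=\{x'\in2Q:\ x'+v'\in3Q,\ |\Gamma_j(x'+v')-\Gamma_j(x')|\le3b_j\text{ for all }j\}.
\]
Hence $|E_v|\le2|E'_{v'}|$. Average this over $v'$ and sum over $v$. Then use Fubini's theorem and the substitution $v'\mapsto\Gamma(x'+v')$:
\[
 \sum_{|v|>\gamma\ell}|E_v|\le2n^d\int_{\mathbb R^d}|E'_{v'}|\dd v'\le2n^d\,|2Q|\,\frac2{|J(x^*)|}\prod_{j<d}6b_j .
\]
By (\ref{sigma}), $n^d\prod_jb_j\to B^dA^{-D}$. Letting $\gamma\to0$ completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}(b)]
Assume that $U$ is not empty. Choose constants, depending only on $d$ and $\delta$, by
\[
 K=40d^2/\delta,\qquad B=2C_dK,\qquad 4\cdot12^dB^dA_0^{-D}=\delta/8 .
\]
For $x^*\in U$, take $A=A_0|J(x^*)|^{-1/D}$ and $L\sim AL_0$. Let $Q\subset U$ be a cube centred at $x^*$ that is small enough for Lemmas \ref{most} and \ref{few}. Require also that $\partial_1^df$ oscillates by at most $K(2A)^{-d-1}$ on $2Q$.

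Call a sample point in $Q$ \emph{marked} if it is $K$-pinned and no other sample point in $Q$ has the same word of length $L$. By Lemma \ref{pin}, a pinned point that is not marked lies in $E_v$ for some lattice vector $v\ne0$. The expected number of sample points in a set is $n^d$ times its volume. So, by Lemmas \ref{most} and \ref{few}, the expected number of unmarked points in $Q$ is at most $\delta|Q|n^d/3$ for large $n$.

All sufficiently small cubes centred at points of $U$ are admissible. Vitali's covering theorem and the continuity of $J$ give finitely many disjoint ones, $Q_i$ with centres $x_i^*$ and word lengths $L_i$, such that
\[
 \sum_i|Q_i|\,|J(x_i^*)|^{1/D}\ge\Lambda(f,U)/2 .
\]
Put $S=\sum_i|Q_i|n^d/L_i$. Then $S\ge(\frac12-o(1))A_0^{-1}\Lambda(f,U)\,n^\beta$.

Let $N_i$ be the number of marked points in $Q_i$, and give the sample points in $Q_i$ the weight $1/L_i$. The total weight is $(1+o(1))S$. By Markov's inequality, with probability at least $1-\delta$ the unmarked points have weight at most $S/3$. On this event $\sum_iN_i/L_i\ge S/2$ for large $n$.

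Now fix any $M$. The marked points of $Q_i$ have $N_i$ distinct words. For each word, choose an occurrence that contains a phrase end, by Lemma \ref{parse}(ii). At most $n^{d-1}L_i$ of these occurrences run across the end of a row. Any other one starts at a sample point $y$ to which Lemma \ref{pin} applies, with $\omega$ bounded. Its phrase end lies at a sample point $p$ with $|p-y|\le L_i/n$. So $\Gamma(p)$ is within $O(\ell)$ of $\Gamma(Q_i)$.

The compact sets $\Gamma(Q_i)$ are disjoint, because $\Gamma$ is injective on $U$. For large $n$, a phrase end is therefore used for at most one $i$, and by at most $L_i$ words. It follows that
\[
 z_M\ge\sum_i\Big(\frac{N_i}{L_i}-n^{d-1}\Big)\ge\frac{\Lambda(f,U)}{5A_0}\,n^\beta
\]
for large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}(c)]
Regularity of $x$ depends only on the vector of derivatives of $f$ at $x$ up to order $d$, called its jet. The pairs of a jet and a unit vector that violate (\ref{reg}) form a closed set. Since the sphere is compact, the regular jets form an open set. This proves that regularity persists under small changes of $x$ and of $f$. The inverse function theorem then supplies $U$.

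For density, allow complex jets and complex $v$. Failure of (\ref{reg}) for a given $m$ is a system of polynomial equations, homogeneous in $v$. Projection along a complex projective space preserves algebraic sets. So the jets for which $J=0$, or for which some complex $v\neq0$ violates (\ref{reg}), form an algebraic set. By example (a) of section \ref{examples}, this set is not the whole space. Its real points are therefore nowhere dense. Adding a suitable, arbitrarily small polynomial to $f$ makes any prescribed interior point regular.
\end{proof}

\section*{Appendix B}

Here $d=2$, and $m$ is an integer with $1\le m\le n^{1/3}$. No constant depends on $m$ or $M$. Write $\|t\|$ for the distance from $t$ to the nearest integer. Since $m^2/n\le1/m$, Taylor's formula gives
\begin{equation}\label{lin}
 u(x+i\be)=u(x)+i\,\partial_1f(x)+O(1/m),\qquad 0\le i\le4m .
\end{equation}
Suppose that $J$ has no zeros on a closed square $R$. Then $\nabla\partial_1f\ne0$ on $R$, so the values of $\partial_1f$ on $R$ are distributed with a bounded density. Hence, for all integers $q\ge1$ and all $\eta>0$,
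\begin{equation}\label{dens}
 |\{x\in R:\|q\,\partial_1f(x)\|\le\eta\}|\le C\eta .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm2}(a)]
The derivative $\partial_1f$ cannot vanish on an open set where $J\ne0$. Choose an interior point $x^*$ where both are nonzero. Choose a closed square $Q$ around it, with $2Q$ in the interior, such that $J$ and $\partial_1f$ have no zeros on $2Q$. Take $Q$ so small that $|(\Gamma'(x)-\Gamma'(x^*))v|\le\frac1{10}|\Gamma'(x^*)v|$ for all $x\in Q$ and all $v$. Words will have length $L=4m$.

\emph{Pinned points.} Call a sample point $x\in Q$ \emph{good} if $\|q\,\partial_1f(x)\|>1/m$ for all integers $1\le q\le\kappa m$. If this fails for some $q$, then $\|q\,\partial_1f\|\le C/m$ on the whole pixel of $x$. By (\ref{dens}), at most $C\kappa n^2$ points are not good. Fix $\kappa>0$ so small that at least $|Q|n^2/2$ points are good for large $n$.

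For a good point, Dirichlet's theorem gives coprime integers $p,q$ with $\kappa m<q\le m$ and $|q\,\partial_1f(x)-p|\le1/m$. By (\ref{lin}), the values of $u$ at $q$ consecutive indices in $I_s$ lie, modulo $1$, within $O(1/m)$ of $q$ equally spaced points. So every good point is $K$-pinned, for a fixed $K$.

\emph{Equal words.} Let two good points $x$ and $x+v/n$ have the same word, where $v\in\mathbb Z^2\setminus\{0\}$. Put $h(x)=f(x+v/n)-f(x)$. Lemma \ref{pin} gives
\begin{equation}\label{close}
 |h(x)|\le\frac C{nm},\qquad|\partial_1h(x)|\le\frac C{m^2}.
\end{equation}
The vector $(h,\partial_1h)=\Gamma(x+v/n)-\Gamma(x)$ equals $\Gamma'(x^*)v/n$ up to a relative error of $1/10$. So one of $|h|$ and $|\partial_1h|$ is at least $c|v|/n$ throughout $Q\cap(Q-v/n)$.

It follows that, for a given $v$, at most $1+Cn/(m|v|)$ points of a row satisfy (\ref{close}). In the case of $\partial_1h$ this is a consequence of monotonicity. In the case of $h$ there are no such points unless $m|v|\le C$, and then the bound is trivial. Summing over the rows and over $0<|v|\le Cm$ gives at most
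\begin{equation}\label{pairs}
 Cn(m^2+n)\le Cn^2
\end{equation}
pairs of good points with equal words and $|v|\le Cm$.

\emph{The term $n^{5/3}$.} Take $m=\lfloor n^{1/3}\rfloor$. Then (\ref{close}) forces $|v|\le Cn/m^2\le Cm$, so (\ref{pairs}) counts all pairs with equal words. By the Cauchy--Schwarz inequality, the good points have at least $cn^2$ distinct words. Lemma \ref{parse}(ii) gives $z_M\ge cn^2/(4m)$ for every $M$.

\emph{The term $n^2\min(1,n/M)$.} For general $m$, divide the rows into at most $2n/m$ bands of at most $m$ consecutive rows. For two points in the same band, $|v_2|<m$. Since $|\partial_1f|$ is bounded below on $Q$, the first inequality in (\ref{close}) then forces $|v_1|\le Cm$. By (\ref{pairs}) and Cauchy--Schwarz, there are at least $c_1n^2$ distinct pairs consisting of a band and a word that starts in it. Here $c_1>0$ does not depend on $m$.

For each such pair, take the first occurrence of the word that starts in the band. By Lemma \ref{parse}(ii), it contains a phrase end, unless the word starts at one of the $M$ positions before the band. This exception concerns at most $M$ words per band. A phrase end lies in at most $4m$ of the chosen occurrences, so
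\[
 4m\,z_M\ge c_1n^2-2nM/m .
\]
Take $m=\lceil4M/(c_1n)\rceil$. If $m\le n^{1/3}$, this gives $z_M\ge cn^2\min(1,n/M)$. Otherwise $n^3/M=O(n^{5/3})$, and the previous bound suffices.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}(b)]
If $M<2n$, use $z_M\le n^2$. Otherwise put $m=\lfloor\min(n^{1/3},M/(2n))\rfloor$, so that $n^2/m\le C\Phi(n,M)$. Cut the rows into blocks of $m$ sample points, all at distance at least $2m/n$ from the boundary. This can be done leaving $O(mn)=O(n^2/m)$ points, which are treated as single symbols.

Let a block start at $x$. The $(m+1)^2$ numbers $v\cdot\nabla f(x)$, with $v\in\{0,\dots,m\}^2$, lie in an interval of length $O(m)$. By the pigeonhole principle there is an integer vector $v\ne0$ with
\[
 |v_1|,|v_2|\le m,\qquad |v\cdot\nabla f(x)|\le C/m .
\]
Choose its sign so that $x+v/n$ precedes $x$ in the string. It does so by at most $mn+m\le M$ positions. Taylor's formula gives $|u(y+v/n)-u(y)|\le C/m$ for every $y$ in the block. So the symbols at $y$ and $y+v/n$ agree, unless $\|u(y)\|\le C/m$.

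Let $Y$ be the number of points in blocks for which $\|u(y)\|\le C/m$. Lemma \ref{parse}(i) gives
\[
 z_M\le Cn^2/m+2Y .
\]
Averaging over $\theta$ gives $\E Y\le Cn^2/m$, which proves the first claim.

Now suppose that $J$ has no zeros. If $x+i\be$ and $x+(i+q)\be$ lie in the block that starts at $x$ and are both counted by $Y$, then $\|q\,\partial_1f(x)\|\le C/m$, by (\ref{lin}). Taking for $i$ the first counted index shows that the block contributes at most
\[
 1+\#\{1\le q<m:\ \|q\,\partial_1f(x)\|\le C/m\}
\]
to $Y$. On the pixels of the block, $q\,\partial_1f$ varies by $O(m^2/n)=O(1/m)$. These pixels have total area $m/n^2$. By (\ref{dens}), a given $q$ is therefore counted in at most $Cn^2/m^2$ blocks. Summing over $q$ gives $Y\le Cn^2/m$ for every placement.
\end{proof}

\end{document}
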